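# Sampled-Data Retrofit Control: Aliasing as a Logarithmic Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrofit controller is designed from the model of one subsystem and preserves the stability of any stable network containing that subsystem. The guarantee rests on an exact cancellation performed by an analog output rectifier. In this paper, we determine how much of it survives sampling. We consider stable linear subsystems that are controllable from their interconnection input. The controllers are linear periodic sampled-data systems of any order, with any hold and any anti-aliasing filter common to all measured channels. No such controller can tolerate every environment and also improve on the performance bound of the uncontrolled system. Suppose instead that only environments of gain at most $\mu$ must be tolerated. As the sampling period $h$ tends to zero, the best performance bound then lies between those of analog retrofit control with two input delays, both proportional to $h\log\mu$. If the transfer matrix from the interconnection input to the measured output is scalar, or is square with a nonsingular first Markov parameter, the equivalent delay is asymptotically $c_*h\log\mu$, where
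$$c_*=\frac1{2\pi}\min_{0<x<\pi/2}\Big(\frac1x+\tan x\Big)\approx0.3604 .$$

## 1 Introduction

The operator of one part of a large network rarely has a model of the rest. Ishizaki, Sadamoto, Imura, Sandberg and Johansson [1] showed that such a model is unnecessary when the network is already stable. Their *retrofit controller* uses an *output rectifier* to remove the effect of the interconnection signal from the local measurement, and feeds the result to a local controller. Stability and a transient bound then hold in every environment, with no limit on its gain.

Later work parameterized all linear time-invariant retrofit controllers [2,3] and incorporated approximate environment models [4]. These results use continuous-time measurements, whereas the measurements in power systems and vehicle platoons are usually sampled. The discrete-time theory in [5] starts from a discretized model of the whole plant, and its unknown part is a digital controller. It therefore does not address an unknown environment that acts between the sampling instants.

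Sampled-data theory provides optimal discretization methods [6,7], an exact robustness test for a given controller [8], and Poisson integral constraints [9]. To our knowledge, it has not determined how fast a retrofit controller must sample, when the filter, the digital algorithm and the hold are all free.

In this paper, we answer this question for stable subsystems that are controllable from their interconnection input, and for linear periodic controllers with a common anti-aliasing filter.

- The guarantee of [1] does not extend to these controllers at any sampling period, except with the trivial performance bound.
- Against environments of gain at most $\mu$, fast sampling costs as much as an input delay of order $h\log\mu$.
- If the interconnection-to-output transfer matrix is scalar, or is square with a nonsingular first Markov parameter, the constant in this delay is exactly $c_*$.

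Several tools come from earlier work. The narrowband environments in Lemma 2.2 follow the idea behind the necessity result of Dullerud and Glover [8]. The delay incurred by stopband attenuation is classical [10], but it accounts for only part of $c_*$. The remainder is due to the digital rectifier. We bound it from below with a theorem of Eremenko and Sodin from value distribution theory [11]. We attain it by adapting methods for approximating Markov functions [12,13].

For each finite $\mu$, our problem is one of robust control. Its particular feature is that the analog optimum does not depend on $\mu$, so that the whole loss is caused by sampling.

Section 2 formulates the problem and establishes the order of the delay. Section 3 determines the constant. Section 4 gives an example, and Section 5 concludes the paper.

**Notation.** Transfer matrices in $\mathcal H_2$ and $\mathcal{RH}_\infty$ have real impulse responses. We write $s_n=s+2\pi jn/h$ and $\omega_n=\omega+2\pi n/h$. For the scaled variable $\zeta=sh$, we write $\zeta_n=\zeta+2\pi jn$. Digital filters are real rational functions of $z=e^{-sh}$, and are stable if they have no poles in $|z|\le1$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $h$ and $\mu$. Standard facts on Hardy spaces are taken from [14].

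## 2 Fundamentals of Sampled-Data Retrofit Control

### 2.1 Problem Formulation

As in [1], consider a known subsystem $\Sigma_1$ and an unknown environment $\Sigma_2$:
$$\Sigma_1:\begin{cases}\dot x_1=A_1x_1+L_1\gamma_2+B_1u_1\\ y_1=C_1x_1,\end{cases}\qquad \Sigma_2:\begin{cases}\dot x_2=A_2x_2+L_2\Gamma_1x_1\\ \gamma_2=\Gamma_2x_2.\end{cases}$$
Define
$$X(s)=(sI-A_1)^{-1},\qquad G=C_1XL_1,\qquad \mathcal G=\begin{bmatrix}G\\ I\end{bmatrix}.$$

**Assumption 2.1.** The following conditions hold throughout the paper.

**(i)** $A_1$ is stable.

**(ii)** $B_1$ has full column rank and $C_1$ has full row rank.

**(iii)** $(A_1,L_1)$ is controllable, with controllability index $\nu$.

The system is at rest until an unknown time $t_0$, when $x_1$ jumps to a value $\delta_0$ with $\|\delta_0\|\le1$. The upstream dynamics of [1] is
$$\dot{\hat\xi}_1=A_1\hat\xi_1+B_1u_1,\qquad \hat\xi_1(t_0)=\delta_0 .$$
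Suppose that the preexisting system, in which $u_1=0$, is internally stable. By [1, Lemma 2.1], for any input $u_1$,
$$x_1=T_1\hat\xi_1,\qquad x_2=T_2\hat\xi_1,\qquad \gamma_2=\Delta\hat\xi_1. \tag{1}$$
Here $T_1=I+XL_1\Delta$, $T_2$ and $\Delta$ are stable transfer matrices determined by the preexisting system. Put $\alpha_i=\|T_i\|_{\mathcal H_\infty}$.

For $1\le\mu\le\infty$, let $\mathcal E_\mu$ be the set of environments for which the preexisting system is internally stable and $\|\Delta\|_{\mathcal H_\infty}\le\mu$. Every strictly proper $\Delta\in\mathcal{RH}_\infty$ occurs, through the environment
$$\dot\xi=A_1\xi+L_1\gamma_2,\qquad \gamma_2=\Delta(x_1-\xi).$$

We consider sampled-data controllers of the form
$$m_k=\Big(f\begin{bmatrix}y_1\\ \gamma_2\end{bmatrix}\Big)(kh),\qquad \hat x_k=\hat A_k\hat x_{k-1}+\hat B_km_k,\qquad u_1(kh+t)=H_k(t)\hat x_k, \tag{2}$$
where $0\le t<h$. The anti-aliasing filter $f\in\mathcal{RH}_\infty$ is scalar, the hold functions $H_k$ are bounded and piecewise continuous, and $(\hat A_k,\hat B_k,H_k)$ is periodic in $k$. The period $n_0$ and all orders are arbitrary.

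**Problem 2.1.** Determine the infimum $\epsilon(h,\mu)$ of the tolerances $\epsilon$ for which some controller (2) satisfies the following for every $\Sigma_2\in\mathcal E_\mu$.

**(A)** The closed-loop system is internally stable.

**(B)** $\|x_i\|_{\mathcal L_2}\le\alpha_i\epsilon$ for $i=1,2$ and all $t_0$ and $\delta_0$.

For $\mu=\infty$, these are the guarantees of [1, Theorem 2.1].

Our benchmark is analog retrofit control with an input delay. A local controller with Youla parameter $Q$ achieves the tolerance
$$J(Q)=\sup_{\|\delta_0\|\le1}\|(X+XB_1QC_1X)\delta_0\|_{\mathcal H_2}.$$
The best tolerance with delay $\tau$ is
$$\epsilon_{\rm d}(\tau)=\inf_{Q\in\mathcal{RH}_\infty}J(e^{-\tau s}Q)=\inf_{q\in e^{-\tau s}\mathcal H_2}J\big((1+s)^2q\big). \tag{3}$$
The two infima agree because $q\mapsto J((1+s)^2q)$ is continuous on $\mathcal H_2$, in which $(1+s)^{-2}\mathcal{RH}_\infty$ is dense. This functional is also convex, and hence weakly lower semicontinuous.

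The function $\epsilon_{\rm d}$ is nondecreasing. As an infimum of continuous functions, it is therefore right-continuous. The value $\epsilon_{\rm d}(0)$ is the best tolerance available in [1] with linear time-invariant local controllers. Since no control acts during the delay, $\epsilon_{\rm d}(\tau)$ tends to the uncontrolled value $\epsilon_{\rm d}(\infty):=J(0)$ as $\tau\to\infty$.

We study $\epsilon(h,\mu)$ along sequences with
$$h\to0,\qquad h\log\mu\to\ell\in[0,\infty]. \tag{4}$$

### 2.2 Solution via Aliasing Inequalities

A controller satisfying (A) stabilizes the isolated subsystem, because $\Delta=0$ is allowed. In that isolated loop, let $h\kappa_k(t-kh)$ be the response of $u_1$ to a unit pulse added to $m_k$. The kernels $\kappa_k$ are causal, exponentially decaying and periodic in $k$. In any environment,
$$u_1(t)=h\sum_k\kappa_k(t-kh)\,\tilde m_k, \tag{5}$$
where $\tilde m_k$ is obtained from $m_k$ by replacing $y_1$ with $y_1-C_1XB_1u_1$.

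Let $\kappa(s)$ be the Laplace transform of the mean of $\kappa_k$ over one period. Define
$$q=[\,q_y\ \ q_\gamma\,]=\frac{f\kappa}{(1+s)^2},$$
where the partition corresponds to $(y_1,\gamma_2)$.

**Lemma 2.1.** If (A) and (B) hold, then $J((1+s)^2q_y)\le\epsilon$ and $\|q_y\|_{\mathcal H_2}\lesssim1+\epsilon$.

*Proof.* Take $\Delta=0$, so that $\alpha_1=1$. By (5), the mean of $u_1(t_0+\cdot)$ over $t_0\in[0,n_0h)$ has Laplace transform $(1+s)^2q_yC_1X\delta_0$. Convexity of the norm gives the first claim. The second follows from Assumption 2.1 (ii), since $(1+s)X$ is invertible in $\mathcal{RH}_\infty$. □

In pointwise estimates below, $q$ stands for any one of its rows. We put
$$F_n(s)=q(s)\,\mathcal G(s_n),\qquad n\in\mathbb Z .$$
An analog rectifier only has to make $F_0$ vanish. After sampling, the environment can also close a loop through two aliased frequencies.

**Lemma 2.2.** If (A) holds, then for $\operatorname{Re}s\ge0$ and $n\ne0$,
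$$\|F_0(s)\|\lesssim\mu^{-1},\qquad \|F_n(s)\|\,\|F_{-n}(s_n)\|\lesssim\mu^{-2}. \tag{6}$$
The constants depend only on $\Sigma_1$.

*Proof.* It suffices to treat finite $\mu$. By continuity and the maximum principle, applied to the entries, we may take $s=j\omega$ with $\omega n_0h/\pi\notin\mathbb Z$. For $c\in\mathbb C$ and $\eta>0$, consider the real stable filter
$$R_{\omega,c}(s)=\frac{2\eta s}{s^2+2\eta s+\omega^2}\Big(\operatorname{Re}c+\operatorname{sgn}(\omega)\operatorname{Im}c\;\frac{s-|\omega|}{s+|\omega|}\Big).$$
Its norm is at most $2|c|$, and it equals $c$ at $j\omega$. As $\eta\to0$, it tends to zero at every frequency other than $\pm\omega$.

Let $i$ be the index of the chosen row, and let $l,l'$ index two interconnection channels. For $\lambda\in\mathbb C$ with $|\lambda|\le1$, put
$$\Delta=\big(e_lR_{\omega,\lambda\rho}+e_{l'}R_{\omega_n,\lambda\rho'}\big)\frac{e_i^{\sf T}B_1^\dagger(sI-A_1)}{(1+s)^2},\qquad \rho,\rho'\in\{0,\mu/C\}.$$
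Here $e_l,e_{l'},e_i$ are coordinate vectors and $B_1^\dagger B_1=I$. For a constant $C$ depending only on $\Sigma_1$, this environment belongs to $\mathcal E_\mu$.

Consider the finite-dimensional space of complex sequences $\tilde m$ for which $e^{-j\omega kh}\tilde m_k$ has period $n_0$. Let $\mathcal L$ be the linear map on this space that forms $u_1$ by (5), then forms $\gamma_2=\Delta XB_1u_1$, and finally samples $f\mathcal G\gamma_2$. A nonzero fixed point would give a nonzero closed-loop solution bounded on $\mathbb R$. Thus (A) implies $\det(I-\mathcal L)\ne0$.

The factor $(1+s)^{-2}$ makes the Fourier series of $\gamma_2$ absolutely convergent, uniformly in $\eta$ and $\lambda$. As $\eta\to0$, only the frequencies $\omega$ and $\omega_n$ survive. Moreover, the input $\tilde m_k=me^{j\omega kh}$ in (5) gives the Fourier coefficients $\kappa(s)m$ and $\kappa(s_n)m$ at these frequencies. Hence $\det(I-\mathcal L)$ converges, uniformly in $\lambda$, to
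$$\big(1-\lambda\rho F_0(s)e_l\big)\big(1-\lambda\rho'F_0(s_n)e_{l'}\big)-\lambda^2\rho\rho'\,\big(F_n(s)e_{l'}\big)\big(F_{-n}(s_n)e_l\big).$$
This polynomial has no zero in $|\lambda|<1$. Otherwise it would wind around the origin on a small circle, and so would the determinant for small $\eta$. That is impossible, because the determinant is continuous and zero-free on the disk.

Taking $\rho'=0$ gives the first inequality. For $\rho=\rho'=\mu/C$, the coefficient of $\lambda^2$ has modulus at most one, which gives the second. □

Since $\epsilon(h,\mu)\le J(0)$, lower bounds need only be proved for sequences of controllers that satisfy (A) and (B) with bounded tolerances $\epsilon_h$. We call such sequences *admissible*. For them, Lemmas 2.1 and 2.2 and the identity $q_\gamma=F_0-q_yG$ give
$$\|q(s)\|\lesssim1,\qquad \operatorname{Re}s\ge1. \tag{7}$$
The next lemma converts decay at the scale of the sampling frequency into a delay.

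**Lemma 2.3.** For an admissible sequence with $h\to0$, let $\Psi(\zeta)=\limsup h\log\|q_y(\zeta/h)\|$. Suppose that every row satisfies
$$\limsup_{R\to0}R^{-1}\Psi(Re^{j\varphi})\le-\tau\cos\varphi,\qquad |\varphi|<\pi/2. \tag{8}$$
Then $\liminf\epsilon_h\ge\epsilon_{\rm d}(\tau)$.

*Proof.* Choose a subsequence that attains the lower limit and along which $q_y$ converges weakly in $\mathcal H_2$. Let $g_h$ be an entry of $q_y$, and let $g$ be its limit. Then $g_h\to g$ pointwise, and $|g_h(s)|\lesssim(\operatorname{Re}s)^{-1/2}$. In particular, $\Psi\le0$.

Apply the Poisson inequality to $\log|g_h|$ in the right half-disk of radius $R/h$, at a fixed real point $\sigma\ge1$. The diameter contributes at most $\|g_h\|_{\mathcal H_2}^2\le C$. On the arc, harmonic measure has density $(1+o(1))\,2\sigma h\cos\varphi/(\pi R)$. Fatou's lemma gives
$$\log|g(\sigma)|\le C+\frac{2\sigma}{\pi R}\int_{-\pi/2}^{\pi/2}\Psi(Re^{j\varphi})\cos\varphi\,d\varphi .$$
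Letting $R\to0$ and using Fatou's lemma again, we get $\log|g(\sigma)|\le C-\tau\sigma$. The canonical factorization of $\mathcal H_2$ then gives $g\in e^{-\tau s}\mathcal H_2$. The claim follows from Lemma 2.1, weak lower semicontinuity and (3). □

We turn to controller design. For $\theta\in(0,\pi]$ and $\eta>0$, there is a scalar $P\in\mathcal{RH}_\infty$ with
$$P(0)=\|P\|_{\mathcal H_\infty}=1,\qquad |P(j\vartheta)|\le e^{-1}\ \ (|\vartheta|\ge\theta),\qquad 0<d_P:=-P'(0)\le\frac2{\pi\theta}+\eta. \tag{9}$$
Indeed, let $\beta_k$ be the Butterworth polynomial, for which $|\beta_k(j\vartheta)|^2=1+\vartheta^{2k}$ and $\beta_k'(0)=1/\sin(\pi/2k)$. Take
$$P(\zeta)=\frac{\beta_k(e^{-c/k}\zeta/\theta')}{\beta_k(\zeta/\theta')},$$
with $c>1$ close to $1$, with $\theta'<\theta$ close to $\theta$, and with $k$ large.

The filter must be followed by a digital rectifier that is accurate on its passband. We call a pair $(\theta,d)$ *attainable* if the following holds for every $\lambda>0$ and $\eta\in(0,1)$. With $N=\lceil\lambda/h\rceil$, there are, for small $h$, stable digital filters $a,b$ such that
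$$E(s)=a(e^{-sh})G(s)+b(e^{-sh})$$
satisfies
$$\|E(j\omega)\|\lesssim\begin{cases}e^{-(1-\eta)N},&|\omega|h\le\theta,\\ e^{\eta N},&|\omega|h>\theta,\end{cases} \tag{10}$$
and, for some $d'\in[0,d+\eta]$ and every fixed $\omega$,
$$\max_{|z|=1}\|a(z)\|\lesssim1,\qquad a(e^{-j\omega h})\to e^{-j\omega\lambda d'}I . \tag{11}$$

**Lemma 2.4.** If $(\theta,d)$ is attainable, then under (4),
$$\limsup\epsilon(h,\mu)\le\epsilon_{\rm d}\Big(\Big(d+\frac2{\pi\theta}\Big)\ell\Big).$$

*Proof.* For $\ell=\infty$, use the zero controller. Otherwise fix $Q\in\mathcal{RH}_\infty$, $\eta\in(0,1)$ and $\lambda>\ell/(1-\eta)$, and set
$$f(s)=\frac{P(sh)^N}{1+sh}.$$
The controller computes $\tilde m_k$ from $m_k$ with an exact discretization of $fC_1XB_1$. It applies the stable digital filter $Q((1-z)/h)\,[\,a(z)\ \ b(z)\,]$ to $\tilde m$, and then a zero-order hold. This controller has the form (2) with $n_0=1$.

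Its output is $u_1=u^0+\mathcal R\gamma_2$, where $u^0$ is the output for $\gamma_2=0$. The rectified samples of $\gamma_2$ have the spectrum $\sum_n(fE\gamma_2)(j\omega_n)$. By (9), (10) and the Cauchy–Schwarz inequality, the $\mathcal L_2$-gain of $\mathcal R$ satisfies
$$\|\mathcal R\|\le\|Q\|_{\mathcal H_\infty}\sup_\omega\Big(\sum_n\|(fE)(j\omega_n)\|^2\Big)^{1/2}\lesssim e^{-(1-\eta)N}.$$
Thus $\mu\|\mathcal R\|\to0$. For small $h$, the small-gain theorem gives $u_1,\gamma_2\in\mathcal L_2$ from every initial state. Every state then belongs to a stable system driven by square-integrable or square-summable signals, which proves (A). Furthermore, if $\hat\xi^0$ is the upstream response for $\gamma_2=0$, then
$$\|\hat\xi_1\|_{\mathcal L_2}\le\frac{\|\hat\xi^0\|_{\mathcal L_2}}{1-\mu\|XB_1\|_{\mathcal H_\infty}\|\mathcal R\|}. \tag{12}$$

It remains to find the limit of $u^0$. We may take $t_0\in[0,h)$. On $|\omega|<\pi/h$, the sequence entering the hold has the spectrum
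$$Q\Big(\frac{1-e^{-j\omega h}}h\Big)a(e^{-j\omega h})\sum_ne^{-j\omega_nt_0}(fC_1X)(j\omega_n)\delta_0 .$$
The terms with $n\ne0$ sum to $O(h)$, so their $\mathcal L_2$-norm on this band is $O(h^{1/2})$. By dominated convergence, the term with $n=0$ tends in $\mathcal L_2$ to $e^{-\tau s}QC_1X\delta_0$, where $\tau=\lambda(d'+d_P)$.

The hold preserves the norm, and its frequency response is bounded and tends pointwise to one. Hence $u^0$ has the same limit, uniformly in $t_0$ and $\delta_0$. By (1) and (12), condition (B) holds with tolerance $J(e^{-\tau s}Q)+o(1)$. Take the infimum over $Q$, let $\eta\to0$ and $\lambda\to\ell$, and use the monotonicity and right-continuity of $\epsilon_{\rm d}$. □

These lemmas yield the following answer to Problem 2.1.

**Theorem 2.1.** Under Assumption 2.1, $\epsilon(h,\infty)=J(0)$ for every $h>0$. Furthermore, under (4),
$$\epsilon_{\rm d}\Big(\frac{2\ell}{\pi^2\lceil\nu/2\rceil}\Big)\le\liminf\epsilon(h,\mu)\le\limsup\epsilon(h,\mu)\le\epsilon_{\rm d}\Big(\frac{4\ell}{\pi^2}\Big).$$

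*Proof.* Put $K=\lceil\nu/2\rceil$, and choose a set $\mathcal N$ of $\nu$ nonzero integers in $[-K,K]$. Define
$$Y=X(s)\prod_{n\in\mathcal N}X(s_n),\qquad p_n(x)=\prod_{k\in\mathcal N\setminus\{n\}}(s_k-x).$$
The resolvent identity and Lagrange interpolation give, for $n\in\mathcal N$ and $0\le k<\nu$,
$$F_n-F_0=-(s_n-s)\,q_yC_1Yp_n(A_1)L_1,\qquad A_1^k=\sum_{n\in\mathcal N}\frac{s_n^k}{p_n(s_n)}\,p_n(A_1).$$
By controllability, $q_y$ vanishes if all the $F_n$ do. When $h\le1$, $|s|\le1/h$ and $\operatorname{Re}s>0$, the interpolation coefficients are bounded and $\|Y^{-1}\|\lesssim h^{-\nu-1}$. Therefore
$$\|q_y(s)\|\lesssim h^{-\nu}\max_{|n|\le K}\|F_n(s)\|. \tag{13}$$

On the ray $\operatorname{Im}s=-n\pi/h$, $\operatorname{Re}s\ge0$, we have $s_n=\bar s$ and $F_{-n}(s_n)=\overline{F_n(s)}$. Hence (6) gives $\|F_n\|\lesssim1/\mu$ on that ray. If $\mu=\infty$, all the $F_n$ vanish identically, so $q_y=0$. Lemma 2.1 gives $\epsilon\ge J(0)$, and the zero controller attains this value.

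Next, let $0<\ell<\infty$ and take an admissible sequence. For $n>0$, apply the two-constants theorem to $F_n$ in the quadrant $\operatorname{Re}s>1$, $\operatorname{Im}s>-n\pi/h$, using (7). For $n<0$, use the reflected quadrant. Together with (6) and (13), this gives
$$\Psi(\zeta)\le-\frac{2\ell}\pi\arctan\frac{\operatorname{Re}\zeta}{K\pi+|\zeta|},\qquad |\zeta|<1,\quad \operatorname{Re}\zeta>0 .$$
Lemma 2.3 proves the lower bound. The case $\ell=0$ follows from Lemma 2.1, and the case $\ell=\infty$ from monotonicity in $\mu$.

For the upper bound, take $\theta=\pi$ in (9), put $\Phi(s)=P(sh)^N/(1+sh)^2$, and define
$$a(e^{-sh})=\sum_n\Phi(s_n)I,\qquad b(e^{-sh})=-\sum_n\Phi(s_n)G(s_n).$$
By Poisson summation, these are transforms of sampled impulse responses, and hence stable digital filters. We have
$$E(s)=\sum_{n\ne0}\Phi(s_n)\big(G(s)-G(s_n)\big),$$
which implies (10). Also, (11) holds with $d'=d_P$. Thus $(\pi,2/\pi^2)$ is attainable, and Lemma 2.4 applies. □

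Theorem 2.1 shows that the analog tolerance is recovered if $h\log\mu\to0$, and that no improvement remains if $h\log\mu\to\infty$.

### 2.3 Several Remarks

#### 2.3.1 Role of the Anti-Aliasing Filter

Suppose that $f=1$ and the hold is of order zero. Then $s(1+s)^2q(s)$ has period $2\pi j/h$. For fixed $s$ in the open right half-plane and fixed $n$, this gives $\|F_n(s)\|\lesssim h^{-3}\|F_0(s_n)\|$. By (6) and (13), $q_y\to0$ weakly if $\mu h^{\nu+3}\to\infty$. Such controllers therefore lose all benefit at gains polynomial in $1/h$, whereas those of Lemma 2.4 tolerate exponentially large gains.

The restriction to a common filter is essential. If $\gamma_2$ alone could be filtered by $G$ before sampling, the analog rectifier of [1] would be restored. The filter in Lemma 2.4 uses no subsystem model.

#### 2.3.2 State Feedback

The lower bound allows $C_1=I$, and a controller may ignore $\gamma_2$. It therefore also covers implementations of the form (2) of the state-feedback scheme in [1, Section 3].

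#### 2.3.3 Nonlinear Environments

The lower bound uses only linear time-invariant environments, and uses (B) only for $\Delta=0$. In contrast, (12) uses only the gain of the causal map $\hat\xi_1\mapsto\gamma_2$. It remains valid for nonlinear or time-varying environments in which this map has $\mathcal L_2$-gain at most $\mu$, provided that solutions exist for all time.

## 3 Sampled-Data Retrofit Control with Minimum Delay

### 3.1 Problem Formulation

The aim of this section is to close the gap in Theorem 2.1. We use two additional conditions.

**Assumption 3.1.**

**(i)** $G$ has full row rank as a rational matrix.

**(ii)** Either $G$ is scalar, or $C_1L_1$ is square and nonsingular.

Condition (i) says that no nonzero rectified output can be formed from $y_1$ alone. Under Assumption 2.1, it follows from (ii). Condition (ii) holds generically when $y_1$ and $\gamma_2$ have the same dimension.

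**Problem 3.1.** Under Assumptions 2.1 and 3.1, determine the limit of $\epsilon(h,\mu)$ in the regime (4).

Let $\theta_*\approx2.9563$ be the solution of $\theta=4\cos(\theta/4)$. The constant in the abstract can be written as
$$c_*=\frac2{\pi\theta_*}+\frac1{2\pi}\tan\frac{\theta_*}4 . \tag{14}$$

### 3.2 Solution

We use the following compactness property [15, Theorem 4.1.9]. Suppose that subharmonic functions on a domain are locally uniformly bounded above. Then a subsequence either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ and almost everywhere to a subharmonic function. In both cases, the upper limit at *every* point is at most the limit function. Recall also that an inequality between subharmonic functions holds everywhere if it holds almost everywhere.

The next lemma is the potential-theoretic form of Nevanlinna's second main theorem.

**Lemma 3.1** (Eremenko and Sodin [11]). Let $w,w_1,\dots,w_k$, with $k\ge3$, be subharmonic in a plane domain and not identically $-\infty$. If $w=\max(w_i,w_{i'})$ whenever $i\ne i'$, then $\sum_iw_i-(k-2)w$ agrees almost everywhere with a subharmonic function.

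Aliasing produces exactly this configuration.

**Lemma 3.2.** Let Assumption 3.1 (i) hold, and let $Nh\to\ell\in(0,\infty)$ as $h\to0$. Let $r_h$ be analytic row vectors on $\operatorname{Re}\zeta>\delta\ge0$, with $N^{-1}\log\|r_h\|$ locally uniformly bounded above. Along a subsequence, the limits
$$w=\lim N^{-1}\log\|r_h(\zeta)\|,\qquad w_n=\lim N^{-1}\log\|r_h(\zeta)\mathcal G(\zeta_n/h)\|$$
exist in the above sense, and $w=\max(w_n,w_{n'})$ for $n\ne n'$.

*Proof.* Existence follows by a diagonal argument. Select columns of $G$ that form a square matrix $G_0$ with $\det G_0\not\equiv0$. The rational function $\det(G_0(s)-G_0(s'))$ is nonzero, as we see by letting $s'\to\infty$. The substitution $(s,s')=(\zeta_n/h,\zeta_{n'}/h)$ is birational. Thus, for all but finitely many $\zeta$, the determinant is a nonzero rational function of $h$.

For such $\zeta$, the matrix $G(\zeta_n/h)-G(\zeta_{n'}/h)$ has a right inverse bounded by a power of $1/h$. Hence $\|r_h\|$ and the larger of $\|r_h\mathcal G(\zeta_n/h)\|$ and $\|r_h\mathcal G(\zeta_{n'}/h)\|$ agree up to a factor $e^{o(N)}$. □

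**Lemma 3.3.** Under Assumption 3.1 (i) and (4) with $0<\ell<\infty$, every admissible sequence satisfies (8) with $\tau=c_*\ell$.

*Proof.* Put $N=\log\mu$. Fix $\zeta_*$ with $\operatorname{Re}\zeta_*>0$ and $|\operatorname{Im}\zeta_*|<\pi$. Pass to a subsequence that attains
$$D(\zeta_*):=\limsup N^{-1}\log\|q(\zeta_*/h)\| .$$
Fix $0<\delta<\operatorname{Re}\zeta_*$. Let $\mathcal P$ denote the Poisson integral for $\operatorname{Re}\zeta>\delta$. Let $\mathcal S$ denote the Poisson integral for the half-strip $\operatorname{Re}\zeta>\delta$, $|\operatorname{Im}\zeta|<\pi$, with given data on the base and zero data on the two sides.

*Step 1: At most one alias is active.* Apply Lemma 3.2 to $q(\zeta/h)$ on $\operatorname{Re}\zeta>0$, and call the limits $U$ and $U_n$. By (6) and (7),
$$U\le0,\qquad U_0\le-1,\qquad U_n(\zeta)+U_{-n}(\zeta_n)\le-2 .$$
For $\zeta=\delta+j\theta$, define
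$$\phi(\theta)=\max\{U(\zeta)+1,0\},\qquad \phi_n(\theta)=\phi(\theta+2\pi n).$$
The function $\phi$ is even and takes values in $[0,1]$.

Suppose that $\phi(\theta)>0$ and $n\ne0$. Then $U(\zeta)>U_0(\zeta)$, so $U_n(\zeta)=U(\zeta)$. This gives $U_{-n}(\zeta_n)\le-1-\phi(\theta)$. Since $U=\max(U_0,U_{-n})$, it also gives $\phi_n(\theta)=0$.

Thus at most one $\phi_n$ is nonzero at each point, and $\phi_\Sigma:=\sum_n\phi_n\le1$. Moreover, for all $n$ and $\theta$,
$$U(\zeta_n)\le\phi_n(\theta)-1,\qquad U_{-n}(\zeta_n)\le\phi_n(\theta)-1-\phi(\theta). \tag{15}$$

*Step 2: Extraction of a digital rectifier.* Fix $T>0$. Let $\psi=1-\phi$ on $[-T,T]$ and $\psi=-1$ elsewhere. Let $\Theta$ be analytic on $\operatorname{Re}\zeta>\delta$ and real on the real axis, with $\operatorname{Re}\Theta=\mathcal P[\psi]$. For $h<\delta$, define
$$\chi(\zeta)=\frac{(1-e^{\zeta_*-\zeta})(1-e^{\bar\zeta_*-\zeta})}{(\zeta-\zeta_*)(\zeta-\bar\zeta_*)},\qquad r_h(\zeta)=\sum_n\chi(\zeta_n)\,e^{N\Theta(\zeta_n)}q(\zeta_n/h).$$
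The row $r_h$ is analytic, $2\pi j$-periodic, real on the real axis, and $O(e^N)$. The entire function $\chi$ vanishes at $\zeta_*+2\pi jn$ exactly when $n\ne0$. Hence
$$r_h(\zeta_*)=\chi(\zeta_*)\,e^{N\Theta(\zeta_*)}q(\zeta_*/h),\qquad \chi(\zeta_*)\neq0. \tag{16}$$
The series for $r_h(\zeta)\mathcal G(\zeta/h)$ is obtained by replacing $q$ with $F_{-n}$ in the $n$th term.

Consider either series at a boundary point $\delta+j\theta$. The terms with $|\theta+2\pi n|>T$ sum to $O(e^{-N})$ by (7), and (15) applies to the finitely many others. Thus, for almost every $\theta$,
$$\limsup N^{-1}\log\|r_h\|\le0,\qquad \limsup N^{-1}\log\|r_h\mathcal G(\zeta/h)\|\le-\phi(\theta).$$
Let $w,w_n$ be the limits given by Lemma 3.2 for $r_h$. Periodicity gives $w_n(\zeta)=w_0(\zeta_n)$. The Poisson inequality and Fatou's lemma yield
$$w\le0,\qquad w_n\le-\mathcal P[\phi_n]. \tag{17}$$

*Step 3: Decay of the rectifier.* We claim that, in the half-strip,
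$$w\le-\tfrac12(\mathcal P-\mathcal S)[\phi_\Sigma]. \tag{18}$$
We may assume that $w\not\equiv-\infty$. Then no $w_n$ is identically $-\infty$, since they are translates of one another. For $K\ge1$, Lemma 3.1 gives a subharmonic function $Z$ with
$$Z=\sum_{|n|\le K}w_n-(2K-1)w=w+\min_{|n|\le K}w_n\quad\text{almost everywhere.}$$
By (17), $Z\le-\mathcal P[\phi_n]$ for each $|n|\le K$. Apply the Poisson inequality to $Z$ on the line $\operatorname{Re}\zeta=\delta'$, and let $\delta'\downarrow\delta$. Bounded convergence gives $Z\le-\mathcal P[\max_{|n|\le K}\phi_n]$. By Step 1, this maximum equals the sum. Therefore
$$\sum_{|n|\le K}w_n+\mathcal P\Big[\sum_{|n|\le K}\phi_n\Big]\le(2K-1)w$$
holds almost everywhere, and hence everywhere.

On $\operatorname{Im}\zeta=\pi$, the points $\zeta_n$ and $\zeta_{-n-1}$ are conjugate. Thus $w_n=w_{-n-1}$ there, and both equal $w$. Letting $K\to\infty$, we obtain $2w\le-\mathcal P[\phi_\Sigma]$ on this side, and by symmetry on the other. Since $w\le0$, the maximum principle proves (18).

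*Step 4: Optimization over $\phi$.* Combining (16) with (18) and letting $T\to\infty$, we get
$$-D(\zeta_*)\ge\mathcal P[1-\phi](\zeta_*)+\tfrac12(\mathcal P-\mathcal S)[\phi_\Sigma](\zeta_*).$$
Let $p$ and $p_{\mathcal S}$ be the kernels of $\mathcal P$ and $\mathcal S$ at $\zeta_*$. Let $p_\Sigma(\theta)$ and $p_{\max}(\theta)$ be the sum and the maximum of $p(\theta+2\pi n)$ over $n$. Since $0\le\phi_\Sigma\le1$,
$$-D(\zeta_*)\ge\int_{-\pi}^{\pi}\Big(p_\Sigma-\max\big\{p_{\max}-\tfrac12(p_\Sigma-p_{\mathcal S}),\,0\big\}\Big)d\theta . \tag{19}$$
The integrand is nonnegative and does not involve $\phi$, so we may let $\delta\to0$. The conformal map $\zeta\mapsto\sinh(\zeta/2)$ then gives
$$p=\frac1\pi\operatorname{Re}\frac1{\zeta_*-j\theta},\qquad p_{\mathcal S}=\frac{\cos(\theta/2)}{2\pi}\operatorname{Re}\frac1{\sinh(\zeta_*/2)-j\sin(\theta/2)}.$$
As $\zeta_*\to0$ along a ray, for $0<|\theta|<\pi$,
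$$\frac{\pi}{\operatorname{Re}\zeta_*}\,(p_\Sigma,\ p_{\max},\ p_{\mathcal S})\to\Big(\frac1{4\sin^2(\theta/2)},\ \frac1{\theta^2},\ \frac{\cos(\theta/2)}{4\sin^2(\theta/2)}\Big).$$
Fatou's lemma in (19) yields
$$\liminf\frac{-D(\zeta_*)}{\operatorname{Re}\zeta_*}\ge\frac2\pi\int_0^\pi\Big(\frac1{4\sin^2(\theta/2)}-\max\Big\{\frac1{\theta^2}-\frac1{16\cos^2(\theta/4)},\,0\Big\}\Big)d\theta .$$
The maximum is positive exactly for $\theta<\theta_*$, and integration gives (14). Since $\Psi\le\ell D$, the claim follows. □

We now construct a rectifier that matches this bound. In the scalar case, its filter $a$ is an all-pass filter with zeros on the negative real axis.

**Lemma 3.4.** Under Assumption 3.1 (ii), the pair $\big(\theta,\frac1{2\pi}\tan\frac\theta4\big)$ is attainable for every $\theta\in(0,\pi)$.

*Proof.* Fix $\lambda$ and $\eta$, and put $N=\lceil\lambda/h\rceil$. Choose $\theta'\in(\theta,\pi)$ with $\tan(\theta'/4)\le\tan(\theta/4)+2\pi\eta$.

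*Step 1: The jump of $G$.* The function $\hat G(z)=G(-h^{-1}\log z)$ is bounded and analytic in the unit disk slit along $(-1,0]$. Its jump at $t=-e^{-x}$ is $2j\rho(t)$, where $\rho(t)=\operatorname{Im}G((x-j\pi)/h)$. After a normalization, we can write
$$\beta\rho=\varrho\,(I+Y), \tag{20}$$
with the following properties.

- $\beta$ is a Blaschke product of bounded degree, with zeros in $(-1,0)$ and $\beta(1)=1$.
- $Y=O(h)$ uniformly, and $\varrho$ is scalar with $0\le\varrho\lesssim1$.
- For some $r$, we have $\varrho\gtrsim h^r$ on each compact subinterval of $(-1,0)$ that avoids a fixed finite set.

If $C_1L_1$ is nonsingular, multiply $G$ on the right by its inverse, which only changes $b$ by a constant factor. Then $\rho=\pi h(x^2+\pi^2)^{-1}(I+O(h))$, and we take $\beta=1$.

If $G$ is scalar of relative degree $r$, then $\rho$ is rational in $x$ of bounded degree. Place the zeros of $\beta$ at its sign changes, take $Y=0$, and change the sign of $G$ if needed. The last property holds because $h^{-r}\rho$ converges locally uniformly to a nonzero multiple of $\operatorname{Im}(x-j\pi)^{-r}$.

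*Step 2: The distribution of zeros.* Let $\Omega$ be the harmonic measure of the arc $|\arg z|<\theta'$ in the disk. Choose $t_*\in(-1,0)$ such that $\Omega\le\eta/2$ on $(-1,t_*]$, and put $\mathcal I=[t_*,0]$. Let $v$ be continuous on the closed disk, zero on the circle, equal to $\Omega/2$ on $\mathcal I$, and harmonic elsewhere.

The maximum principle gives $v\le\Omega/2$, so $v$ is superharmonic. It is therefore the Green potential of a finite positive measure $\sigma$ on $\mathcal I$:
$$v=\operatorname{Re}\Lambda-V_\sigma,\qquad \Lambda(z)=\int\log(1-tz)\,d\sigma(t),\qquad V_\sigma(z)=\int\log|z-t|\,d\sigma(t).$$
In particular, $V_\sigma$ is continuous on the closed disk.

Let $\Omega_0$ be the harmonic measure of the same arc in the slit disk. Another use of the maximum principle gives $v\le(\Omega-\Omega_0)/2$. At $z=e^{-x}$,
$$\Omega=\frac2\pi\arctan\frac{\tan(\theta'/2)}{\tanh(x/2)},\qquad \Omega_0=\frac2\pi\arctan\frac{\sin(\theta'/2)}{\sinh(x/2)}.$$
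Comparing derivatives at $x=0$, we obtain
$$d':=\int\frac{1+t}{1-t}\,d\sigma(t)\le\frac1{2\pi}\tan\frac{\theta'}4 . \tag{21}$$

*Step 3: Orthogonal polynomials.* Let $m=\lfloor N\sigma(\mathcal I)\rfloor$. Let $p$ be the monic orthogonal polynomial of degree $m$ for the weight $\mathsf w=\varrho e^{-2NV_\sigma}$ on $\mathcal I$. Its zeros $t_i$ are simple and lie in $\mathcal I$.

Take any monic polynomials of degree $m$ with zeros in $\mathcal I$ whose zero-counting measures, divided by $N$, tend to $\sigma$. Upper semicontinuity of the logarithmic kernel and continuity of $V_\sigma$ bound them by $e^{NV_\sigma+o(N)}$ on $\mathcal I$. Since $p$ has minimal weighted norm,
$$\|p\|_{\mathsf w}\le e^{o(N)}. \tag{22}$$

Let $\sigma'$ be any weak limit of $N^{-1}\sum_i\delta_{t_i}$. Apply Jensen's inequality to (22) on the subintervals of $\mathcal I$ where $\varrho\gtrsim h^r$. The integral of $V_{\sigma'}-V_\sigma$ over each of them is nonpositive. Hence $V_{\sigma'}\le V_\sigma$ almost everywhere on $\mathcal I$.

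The arcsine measure of $\mathcal I$ has constant potential on $\mathcal I$, and $\sigma'$ and $\sigma$ have equal mass. Integration against the arcsine measure therefore forces $V_{\sigma'}=V_\sigma$ almost everywhere on $\mathcal I$. The Chebyshev coefficients of a potential determine the moments of its measure, so $\sigma'=\sigma$. Consequently,
$$N^{-1}\sum_i\delta_{t_i}\to\sigma,\qquad |p(z)|=e^{N\operatorname{Re}\Lambda(z)+o(N)}\quad\text{uniformly on }|z|=1. \tag{23}$$

Next we choose a matrix polynomial $M=pI+R$, with $\deg R<m$, such that
$$\int_{\mathcal I}t^kM(I+Y)\,\mathsf w\,dt=0,\qquad 0\le k<m. \tag{24}$$
This says that $-R$ is the orthogonal projection of $(pI+R)Y$ onto the polynomials of degree less than $m$. For small $h$, the contraction principle gives a real solution with $\|R\|_{\mathsf w}\lesssim h\|p\|_{\mathsf w}$.

Orthogonality of $p$ gives the identity
$$\int_{\mathcal I}\frac{pR\,\mathsf w}{z-t}\,dt=\frac{R(z)}{p(z)}\int_{\mathcal I}\frac{p^2\mathsf w}{z-t}\,dt .$$
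On $|z|=1$, we have $\operatorname{Re}\frac z{z-t}\ge\frac12$ and $|z-t|\ge1+t_*$. Hence $R/p=O(h)$ on the circle.

Define
$$p^\#(z)=\prod_i(1-t_iz),\qquad a=\beta M/p^\#.$$
On the circle, $a$ equals the Blaschke product $\beta p/p^\#$ times $I+O(h)$. At $z=e^{-j\omega h}$, the factor $(z-t)/(1-tz)$ has phase $-2\arctan\big(\frac{1+t}{1-t}\tan\frac{\omega h}2\big)$. Thus (21) and (23) imply (11).

*Step 4: The filter $b$.* Let $W$ be the outer function with $|W|=e^{-N\Omega}$ that is positive on $(-1,1)$. We use the duality formula [14]
$$\operatorname{dist}_{L^\infty}(g,H^\infty)=\sup_k\Big|\frac1{2\pi j}\oint_{|z|=1}gk\,dz\Big|,$$
where $k$ ranges over the polynomials in the unit ball of $H^1$ of the disk. Apply it to the entries of $a\hat G/W$. By Cauchy's theorem, it suffices to bound
$$\int_{-1}^0\frac{a\rho\,k}W\,dt .$$
The part over $(-1,t_*)$ is $O(e^{\eta N/2})$, by the Fejér–Riesz inequality $\int_{-1}^1|k|\,dt\le\pi\|k\|_{H^1}$.

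On $\mathcal I$, we have $1/W=e^{2N(\Lambda-V_\sigma)}$. By (20), the remaining part equals
$$\int_{\mathcal I}M(I+Y)\,\varphi\,\mathsf w\,dt,\qquad \varphi=\frac{k\,e^{2N\Lambda}}{p^\#}.$$
By (24), we may subtract from $\varphi$ its Lagrange interpolant at the zeros of $p$. Hermite's formula expresses the difference as
$$\frac{p(t)}{2\pi j}\oint_{|z|=1}\frac{\varphi(z)\,dz}{p(z)(z-t)} .$$
Since $|p^\#|=|p|$ on the circle, (23) bounds its modulus by $|p(t)|e^{o(N)}$, uniformly in $k$. By (22), the part over $\mathcal I$ is at most $e^{o(N)}$.

For small $h$, there is therefore a matrix $b_0\in H^\infty$ with
$$\|a\hat G+b_0\|\le e^{\eta N}|W|\quad\text{almost everywhere on the circle.}$$
Averaging $b_0(z)$ with $\overline{b_0(\bar z)}$ makes its coefficients real. On the circle, $|W|$ equals $e^{-N}$ for $|\arg z|<\theta'$ and $1$ almost everywhere else.

Finally, let $b$ be a Fejér mean of $b_0$ of sufficiently high degree. It is a polynomial with $\|b\|_\infty\le\|b_0\|_\infty$. Since $a\hat G$ is continuous on the arc and $\theta<\theta'$, the polynomial $b$ satisfies (10). □

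We can now state the solution to Problem 3.1.

**Theorem 3.1.** Let Assumption 2.1 hold, and let $h\to0$ with $h\log\mu\to\ell\in[0,\infty]$. If $G$ has full row rank, then
$$\liminf\epsilon(h,\mu)\ge\epsilon_{\rm d}(c_*\ell).$$
If $G$ is scalar, or if $C_1L_1$ is square and nonsingular, then
$$\lim\epsilon(h,\mu)=\epsilon_{\rm d}(c_*\ell).$$
In the latter cases, the limit is approached by controllers consisting of an anti-aliasing filter, a time-invariant digital filter and a zero-order hold.

*Proof.* For $0<\ell<\infty$, the lower bound follows from Lemmas 2.3 and 3.3. The cases $\ell=0$ and $\ell=\infty$ are contained in Theorem 2.1. The upper bound follows from Lemmas 2.4 and 3.4 with $\theta=\theta_*$, by (14). □

Under Assumption 3.1 (ii), the constant depends on neither the order nor the parameters of the subsystem. Generalized holds and periodic gains do not reduce it. It is the sum of about $0.2153$ for the anti-aliasing filter and $0.1451$ for the rectifier. A wider passband shortens the first delay and lengthens the second, and the best passband ends at $94.1\%$ of the Nyquist frequency. Under Assumption 3.1 (i) alone, our lower and upper constants are $c_*$ and $4/\pi^2\approx0.4053$.

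## 4 Example

Consider the frequency deviation of a rotating machine with unit inertia and damping,
$$\dot x_1=-x_1+\gamma_2+u_1,\qquad y_1=x_1,$$
where $\gamma_2$ is the torque exerted by the network. With input delay $\tau$, the response to a unit deflection equals $e^{-t}$ on $[0,\tau]$. By (3), the remaining energy can be made arbitrarily small. Hence $\epsilon_{\rm d}(\tau)^2=(1-e^{-2\tau})/2$.

Analog retrofit control achieves every positive tolerance in all environments at once. For the controllers (2), Theorem 3.1 gives
$$\epsilon(h,\mu)^2=\tfrac12\big(1-\mu^{-2c_*h}\big)+o(1),\qquad h\to0 .$$
Thus the largest fraction of the uncontrolled energy bound that can be removed is asymptotically $\mu^{-2c_*h}$, where $2c_*\approx0.7208$. For a reduction of $90\%$, Theorem 2.1 places the critical value of $h\log\mu$ between about $0.130$ and $0.260$. Theorem 3.1 identifies it as $\log(10/9)/(2c_*)\approx0.146$.

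## 5 Concluding Remarks

We have studied stable subsystems that are controllable from their interconnection input, under linear periodic sampled-data control with a common anti-aliasing filter. In this setting, the guarantee of [1] for environments of unlimited gain is lost under sampling. Tolerating a gain $\mu$ costs a delay of order $h\log\mu$, with the exact constant $c_*$ under Assumption 3.1.

The delay results are asymptotic. The constructions assume an exact subsystem model and noise-free samples, and their orders grow as $h$ decreases. We have not determined the exact constant outside Assumption 3.1 (ii). Unstable subsystems, nonuniform sampling, and nonlinear or aperiodic controllers are also left for future work.
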